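# A Short Proof of Strong Convergence of the Shrinking Projection Method for Monotone Equilibrium Problems and Closed Hemi-Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Rao and Huang proved that, in a uniformly smooth and uniformly convex Banach space, a shrinking projection method converges strongly to a point which solves a monotone generalized equilibrium problem and is fixed by a closed hemi-relatively nonexpansive mapping, provided that such a point exists and the parameters satisfy suitable bounds. We give a short self-contained proof, including the existence of the iterates. One inequality, obtained from the three-point identity, shows both that no solution is cut off and that the limit solves the two problems. No norm estimate in the dual space is needed, so the proof applies in every smooth and uniformly convex space.

**Keywords** shrinking projection method; generalized equilibrium problem; hemi-relatively nonexpansive mapping; three-point identity.

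**MR Subject Classification** 47H09; 47J25

## 1. Introduction

Let $E$ be a real Banach space and $C\subset E$ a nonempty closed convex set. Given $f:C\times C\to\mathbb R$ and $A:C\to E^*$, the generalized equilibrium problem asks for a point $u\in C$ with

$$f(u,z)+\langle z-u,Au\rangle\geqslant 0,\quad\forall\,z\in C.\tag{1.1}$$

We write $EP$ for its solution set, and $F(S)$ for the fixed point set of a mapping $S:C\to C$.

The shrinking projection method is due to Takahashi-Takeuchi-Kubota [1]. In uniformly smooth and uniformly convex spaces, Takahashi-Zembayashi [2] used it to approximate a point of $F(S)\cap EP$ when $A\equiv0$ and $S$ is relatively nonexpansive. Rao-Huang [3, Theorem 3.1] allowed $A$ to be inverse-strongly monotone and $S$ to be closed and hemi-relatively nonexpansive; see also Qin-Cho-Kang [4] and Eslamian [5]. Two streamlined approaches to the method are known. Kimura-Takahashi [6] use a theorem on Mosco convergence, in spaces with a Fréchet differentiable norm, and Aoyama-Kohsaka-Takahashi [7] use general theorems on sequences of mappings.

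The proofs known to us treat the averaging step and the resolvent step of the method separately. They reach a fixed point by showing $\|Jx_n-JSx_n\|\to0$, where $J$ is the duality mapping, and then returning to $E$ through $J^{-1}$. In this paper we treat the two steps at once. The averaged point is eliminated by an identity, and the resulting inequality (3.2) replaces all the estimates for both steps. Section 2 proves the three known lemmas that we need, so only textbook facts are taken for granted.

## 2. Preliminaries

Throughout, $E$ is smooth and uniformly convex. Uniform convexity is used in the following form: if $\|v_n\|\to\rho$, $\|w_n\|\to\rho$ and $\|v_n+w_n\|\to2\rho$, then $\|v_n-w_n\|\to0$. The space $E$ is reflexive. Its duality mapping, determined by $\langle v,Jv\rangle=\|v\|^2=\|Jv\|^2$, is a norm-to-weak\* continuous bijection of $E$ onto $E^*$ (see [8]). Put

$$\phi(v,w)=\|v\|^2-2\langle v,Jw\rangle+\|w\|^2,\quad v,w\in E.$$

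Then $\phi$ is continuous on $E\times E$ and convex in $v$. Moreover, $\phi(v,v)=0$ and

$$\phi(v,w)\geqslant(\|v\|-\|w\|)^2.\tag{2.1}$$

Expanding the definition gives the three-point identity (cf. Chen-Teboulle [9])

$$2\langle z-u,Ju-Jw\rangle=\phi(z,w)-\phi(u,w)-\phi(z,u).\tag{2.2}$$

The generalized projection $\Pi_Dw$ of Alber [10] is the unique minimizer of $\phi(\cdot,w)$ over a nonempty closed convex set $D$. Its existence is shown at the end of this section.

A mapping $S:C\to C$ is *hemi-relatively nonexpansive* if $\phi(q,Sv)\leqslant\phi(q,v)$ whenever $q\in F(S)$ and $v\in C$. It is *closed* if $v_n\to v$ and $Sv_n\to w$ imply $Sv=w$.

A mapping $A:C\to E^*$ is *monotone* if $\langle v-w,Av-Aw\rangle\geqslant0$ for all $v,w\in C$, and *hemicontinuous* if it is weak\* continuous on each segment of $C$. It is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle v-w,Av-Aw\rangle\geqslant\alpha\|Av-Aw\|^2$ for all $v,w\in C$. In that case it is monotone and Lipschitz, hence hemicontinuous.

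The usual conditions on a bifunction $f$ are the following, for all $u,v,z\in C$:

(A$_1$) $f(u,u)=0$;

(A$_2$) $f(u,z)+f(z,u)\leqslant0$;

(A$_3$) $\limsup_{t\to0^+}f(tv+(1-t)u,z)\leqslant f(u,z)$;

(A$_4$) $f(u,\cdot)$ is convex and lower semicontinuous.

They are preserved by sums and positive multiples. If $B:C\to E^*$ is hemicontinuous, the bifunction $\langle z-u,Bu\rangle$ satisfies (A$_1$), (A$_3$) and (A$_4$). It also satisfies (A$_2$) if $B$ is monotone.

**Lemma 2.1** (Kamimura-Takahashi [11]) *If $\{v_n\}$ is bounded and $\phi(v_n,w_n)\to0$, then $\|v_n-w_n\|\to0$. In particular, $\phi(v,w)=0$ only if $v=w$.*

**Proof** By (2.1), every subsequence has a further subsequence along which $\|v_n\|$ and $\|w_n\|$ tend to a common limit $\rho$. It suffices to argue along the latter, and the case $\rho=0$ is clear. Let $\rho>0$. Since $\phi(v_n,w_n)\to0$, we have $\langle v_n,Jw_n\rangle\to\rho^2$, so

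$$\|v_n+w_n\|\,\|w_n\|\geqslant\langle v_n+w_n,Jw_n\rangle\to2\rho^2.$$

Hence $\|v_n+w_n\|\to2\rho$, and uniform convexity applies. □

**Lemma 2.2** (Minty's argument [12, 13]) *Let $G:C\times C\to\mathbb R$ satisfy* (A$_1$), (A$_3$), (A$_4$), *and let $p\in C$. If $G(z,p)\leqslant0$ for all $z\in C$, then $G(p,z)\geqslant0$ for all $z\in C$.*

**Proof** For $0<t<1$ and $z_t=tz+(1-t)p$, we have

$$0=G(z_t,z_t)\leqslant tG(z_t,z)+(1-t)G(z_t,p)\leqslant tG(z_t,z).$$

Divide by $t$ and use (A$_3$). □

**Lemma 2.3** (cf. Blum-Oettli [13]) *Let $g:C\times C\to\mathbb R$ satisfy* (A$_1$)–(A$_4$), *and let $r>0$, $w\in E$. Exactly one $u\in C$ satisfies*

$$g(u,z)+\frac1r\langle z-u,Ju-Jw\rangle\geqslant0,\quad\forall\,z\in C.\tag{2.3}$$

**Proof** Let $G(u,z)$ be $2r$ times the left side of (2.3). Then $G$ satisfies (A$_1$), (A$_3$), (A$_4$), and (2.2) gives

$$G(u,z)=H(u,z)-\phi(z,u),\quad\text{where } H(u,z)=2rg(u,z)+\phi(z,w)-\phi(u,w).$$

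The bifunction $H$ satisfies (A$_2$) and (A$_4$). If $u,u'$ are two solutions, then $0\leqslant G(u,u')+G(u',u)\leqslant-\phi(u,u')$, so $u=u'$.

Since $G\leqslant H$, Lemma 2.2 shows that any point common to the sets

$$K_z=\{v\in C:H(z,v)\leqslant0\},\quad z\in C,$$

is a solution. Each $K_z$ is closed and convex. It is bounded by (2.1), because the lower semicontinuous convex function $g(z,\cdot)$ has a continuous affine minorant. So each $K_z$ is weakly compact, and it is enough to show that finitely many sets $K_{z_1},\dots,K_{z_m}$ meet.

Let $M$ be the matrix $(H(z_i,z_j))$, and let $\Delta$ be the set of probability vectors in $\mathbb R^m$. Some $\lambda\in\Delta$ has $M\lambda\leqslant0$ in every coordinate. Otherwise, strict separation of the compact convex set $M\Delta$ from the nonpositive orthant would give $\mu\in\Delta$ with $\mu^{T}M\lambda>0$ for all $\lambda\in\Delta$, whereas $\mu^{T}M\mu\leqslant0$ by (A$_2$). For $v=\sum_j\lambda_jz_j$, convexity now gives $H(z_i,v)\leqslant(M\lambda)_i\leqslant0$ for every $i$. □

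Apply Lemma 2.3 with $g\equiv0$ on a nonempty closed convex set $D$. By (2.2), the solution $u$ satisfies

$$\phi(z,u)+\phi(u,w)\leqslant\phi(z,w),\quad\forall\,z\in D.\tag{2.4}$$

Thus $u$ is the unique minimizer of $\phi(\cdot,w)$ over $D$. That is, $\Pi_Dw$ exists, and (2.4) holds with $u=\Pi_Dw$.

## 3. The main result

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex real Banach space $E$. Suppose that $f:C\times C\to\mathbb R$ satisfies* (A$_1$)–(A$_4$), *that $A:C\to E^*$ is monotone and hemicontinuous, and that $S:C\to C$ is closed and hemi-relatively nonexpansive, with $\Omega=F(S)\cap EP\neq\emptyset$. Let $\{a_n\}\subset[0,1]$ satisfy $\liminf_{n\to\infty}a_n<1$, and let $r_n\geqslant a>0$ for all $n$. Starting from $x_0=x\in C$ and $C_0=C$, define for $n\geqslant0$*

$$\begin{cases}
y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n),\\[2pt]
u_n\in C:\ \ f(u_n,z)+\langle z-u_n,Au_n\rangle+\dfrac1{r_n}\langle z-u_n,Ju_n-Jy_n\rangle\geqslant0,\ \ \forall\,z\in C,\\[2pt]
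C_{n+1}=\{z\in C_n:\phi(z,u_n)\leqslant\phi(z,x_n)\},\\[2pt]
x_{n+1}=\Pi_{C_{n+1}}x.
\end{cases}\tag{3.1}$$

*Then the iteration is well defined, $\Omega$ is closed and convex, and $\{x_n\}$ converges strongly to $\Pi_\Omega x$.*

**Proof** As in [3], put $g(u,z)=f(u,z)+\langle z-u,Au\rangle$. This bifunction satisfies (A$_1$)–(A$_4$), so by Lemma 2.3 any $x_n\in C$ determines a unique $u_n$.

*First, we derive the basic inequality.* Set

$$\psi_n(z)=a_n\phi(z,x_n)+(1-a_n)\phi(z,Sx_n).$$

Take $u=u_n$ in (2.2), and average the cases $w=x_n$ and $w=Sx_n$ with weights $a_n$ and $1-a_n$. This gives

$$2\langle z-u_n,Ju_n-Jy_n\rangle=\psi_n(z)-\psi_n(u_n)-\phi(z,u_n).$$

For $z\in C$, the left side is at least $-2r_ng(u_n,z)\geqslant2r_ng(z,u_n)$, by (3.1) and (A$_2$). Hence

$$2r_ng(z,u_n)+(1-a_n)\phi(u_n,Sx_n)\leqslant\psi_n(z)-\phi(z,u_n),\quad\forall\,z\in C.\tag{3.2}$$

If $q\in\Omega$, then $g(q,u_n)\geqslant0$ and $\psi_n(q)\leqslant\phi(q,x_n)$. So (3.2) yields

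$$0\leqslant(1-a_n)\phi(u_n,Sx_n)\leqslant\phi(q,x_n)-\phi(q,u_n),\quad\forall\,q\in\Omega.\tag{3.3}$$

The function $\phi(\cdot,x_n)-\phi(\cdot,u_n)$ is continuous and affine, and it is nonnegative on $\Omega$ by (3.3). By induction, every $C_n$ is a closed convex set containing $\Omega$, and the iteration is well defined.

*Second, we show that $\{x_n\}$ and $\{u_n\}$ have a common limit.* Since $x_n=\Pi_{C_n}x$ for all $n\geqslant0$, (2.4) reads

$$\phi(z,x_n)+\phi(x_n,x)\leqslant\phi(z,x),\quad\forall\,z\in C_n.\tag{3.4}$$

Taking $z\in\Omega$ shows that $\{\phi(x_n,x)\}$ is bounded, and so is $\{x_n\}$ by (2.1). Taking $z=x_m$ with $m\geqslant n$ gives

$$0\leqslant\phi(x_m,x_n)\leqslant\phi(x_m,x)-\phi(x_n,x).$$

Thus $\{\phi(x_n,x)\}$ is nondecreasing and convergent, and Lemma 2.1 gives $\|x_{m_n}-x_n\|\to0$ for every choice of $m_n\geqslant n$. So $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $C_n$, whence $\phi(p,u_n)\leqslant\phi(p,x_n)\to0$. By Lemma 2.1, $u_n\to p$.

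*Next, we show that $p\in\Omega$.* In this paragraph $n$ runs through a subsequence on which $1-a_n$ is bounded away from $0$. The right side of (3.3) tends to $0$ by the continuity of $\phi$, so $\phi(u_n,Sx_n)\to0$. Lemma 2.1 gives $Sx_n\to p$, and $Sp=p$ because $S$ is closed. As $x_n$, $Sx_n$ and $u_n$ all tend to $p$, we get from (A$_4$) and (3.2)

$$g(z,p)\leqslant\liminf_n g(z,u_n)\leqslant\lim_n\frac{|\psi_n(z)-\phi(z,u_n)|}{2a}=0,\quad\forall\,z\in C.$$

By Lemma 2.2, $p\in EP$.

*Finally, we identify the limit.* The argument so far applies to every starting point in $C$. A starting point in the closed convex hull of $\Omega$ belongs to all the corresponding sets $C_n$. Its iterates are therefore constant, and it lies in $\Omega$. Thus $\Omega$ is closed and convex. For the given $x$, letting $n\to\infty$ in (3.4) yields $\phi(p,x)\leqslant\phi(q,x)$ for all $q\in\Omega$. Hence $p=\Pi_\Omega x$. □

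**Remark 3.2** Theorem 3.1 contains [3, Theorem 3.1]. Indeed, a uniformly smooth space is smooth, an $\alpha$-inverse-strongly monotone mapping is monotone and hemicontinuous, and $\liminf a_n(1-a_n)>0$ implies $\liminf a_n<1$.

**Remark 3.3** The following ingredients of the proof in [3] are no longer needed:

- Xu's inequality [14] in $E^*$, or any other convexity estimate for the dual norm;
- the uniform continuity of $J$ and $J^{-1}$ on bounded sets, or even their norm continuity;
- the firm nonexpansiveness and the fixed point properties of the resolvent;
- the estimates and the convergence proof for $\{y_n\}$;
- the separate proofs that $F(S)$ and $EP$ are closed and convex.

Neither Mosco convergence nor a general convergence theorem takes their place. The detour through the dual space is still used in recent work on related schemes; see [15, Lemmas 4.4 and 4.5].

**Remark 3.4** The reduction to $g$ and the Cauchy argument are those of [3]; see also [4]. Testing the inequality that defines $C_{n+1}$ at the limit point, and passing to a subsequence under the condition $\liminf a_n<1$, follow Kimura-Takahashi [6]. The matrix step in Lemma 2.3 is the classical separation argument for symmetric games. The averaged form of (2.2) is a version of the familiar barycenter identity for Bregman distances. The contribution here is to combine that identity with the resolvent condition and to retain the term $(1-a_n)\phi(u_n,Sx_n)$ in (3.2), which compares $Sx_n$ directly with $u_n$.
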